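\documentclass{article}
\usepackage{fullpage,url}
\usepackage{amsthm,amsmath,amssymb,thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Robust mean estimation in $\Theta(\log\log d)$ rounds:\\ filtering with kernelised Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\eps$ of the data is contaminated, the mean of a $d$-dimensional Gaussian can be estimated to error $O(\eps)$.
Estimators based on the maximum mean discrepancy (MMD) guarantee only $O(\eps\sqrt d)$.
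Filtering algorithms remove the dimension factor by computing many mean embeddings, each chosen in the light of the previous ones.
Under local privacy or bandwidth constraints each embedding costs a round of interaction, and the number of rounds required has been unknown: existing algorithms use about $\log d$, and there was no lower bound.
We show that for error $\eps\,\mathrm{polylog}(d)$ from polynomially many statistical queries or users, the answer is $\Theta(\log\log d)$.
Our estimator covers all possible outcomes of filtering by a small net in a kernelised Bregman divergence, and then applies all the corresponding filters at once.
It is not computationally efficient.
The lower bound holds for arbitrary bounded kernels.
We also show that in a single round, no kernel and no divergence improves on $\eps\sqrt d$ by more than a logarithmic factor.
\end{abstract}

\section{Introduction}
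In the contamination model of \citet{huber}, one observes data from
\begin{equation}\label{eq:model}
P=(1-\eps)\,\gamma_\theta+\eps\,Q,\qquad \gamma_\theta=\mathcal N(\theta,I_d),
\end{equation}
where $Q$ is an arbitrary distribution, and wishes to estimate $\theta\in\R^d$.
Given enough samples, the optimal Euclidean error is of order $\eps$ in every dimension \citep{cgr}.
Minimum MMD estimators are attractive here because they need only one average over the data, the kernel mean embedding.
However, their guarantees are of order $\eps\sqrt d$ \citep{wu,cherief}.
The dimension factor can be removed, or made logarithmic, by alternately computing moments and discarding suspicious points or directions \citep{dkklms,lrv,dhl}.
These methods also use only averages, but each average depends on the earlier ones.

Two questions remain.
Would a better kernel, or a better divergence between embeddings, remove the factor $\sqrt d$?
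If not, how many adaptively chosen embeddings are required?
When the data are held by users who release only private or very short messages, this number is the number of rounds of interaction.
The second question is thus the robust estimation counterpart of the one raised for classification and convex optimisation by \citet{stu} and \citet{df}.

We answer both.
We express our filters through the construction of \citet{tn}, who compose a convex generator with a kernel mean embedding and compare the resulting Bregman divergence with the squared MMD.
They minimise such a divergence over a model.
We use it to predict the outcome of a filter before running it.

\subsection{Contributions}
Our results are the following; see also Table~\ref{tab:comparison}.
\begin{itemize}
\item We view a filter as the gradient of a kernelised generator. If the embeddings of all subsets of the outliers have a small net in the associated divergence, then a single round does the work of a whole sequence of filters (Lemma~\ref{lem:filter}). Two preliminary rounds produce such a net (Lemma~\ref{lem:net}).

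\item We obtain an estimator with error $O(\eps\sqrt{\log\log(d/\eps)})$ that makes polynomially many statistical queries in $O(\log\log(d/\eps))$ rounds (Theorem~\ref{thm:upper}).

\item We prove that $\Omega(\log\log d)$ rounds are necessary, even for error $\eps\,\mathrm{polylog}(d)$ and even with infinite-dimensional embeddings (Theorem~\ref{thm:lower}). For a fixed number $r$ of rounds, the best error is $\eps\,d^{\exp(-\Theta(r))}$ up to logarithmic factors.

\item For one round we find the exact exponent, which is $1/2$ (Theorem~\ref{thm:one}). The rate of the Gaussian MMD is therefore essentially the best available from any kernel and any generator.

\item The bound $\Theta(\log\log d)$ carries over to locally private and bandwidth-limited protocols (Proposition~\ref{prop:local}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & Rounds & Error & Polynomial time\\ \hline
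Coordinatewise median & $1$ & $O(\eps\sqrt d)$ & \checkmark\\
\citet{lrv} & $O(\log d)$ & $O(\eps\sqrt{\log d})$ & \checkmark\\
\citet{dhl} & $\mathrm{polylog}(d)$ & $O(\eps\sqrt{\log(1/\eps)})$ & \checkmark\\
Theorem~\ref{thm:upper} & $O(\log\log d)$ & $O(\eps\sqrt{\log\log d})$ & $\times$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & $r$ & $\Omega\big(\eps\,d^{5^{-r}/4}/(r\log d)\big)$ & \\
Theorem~\ref{thm:one} (lower bound) & $1$ & $\Omega\big(\min\{1,\eps\sqrt d/\log d\}\big)$ &
\end{tabular}
\caption{Rounds and error with a polynomial budget (Definition~\ref{def:rounds}), for $\eps\ge1/\mathrm{poly}(d)$. Earlier algorithms were stated for samples, and we count their adaptive passes over the data.}
\label{tab:comparison}
\end{table}

\section{Background}

\subsection{Setting}
The level $\eps\in(0,1/10]$ in \eqref{eq:model} is known.
We write
\[
N=d/\eps,\qquad \ell=\log N,\qquad \kappa=(1-\eps)/\eps,
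\]
and assume $\|\theta\|\le N$.
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors, and $\lambda_k$ denotes the $k$th largest eigenvalue.
The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.
The restriction of $Q$ to a set $S$, not renormalised, is $Q_S$.

\subsection{Embeddings and rounds}
A \emph{feature map} is a measurable map $\varphi$ from $\R^d$ to a separable Hilbert space with $\|\varphi(x)\|\le1$ for all $x$.
Its kernel is $\langle\varphi(x),\varphi(x')\rangle$, and the kernel mean embedding of a measure $\nu$ is $\mu_\varphi(\nu)=\int\varphi\,d\nu$.

\begin{definition}\label{def:rounds}
An \emph{$r$-round estimator with tolerance $\tau$} chooses feature maps $\varphi_1,\dots,\varphi_r$ in turn, possibly at random.
After choosing $\varphi_i$ it receives an arbitrary point within distance $\tau$ of $\mu_{\varphi_i}(P)$.
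It then outputs $\hat\theta$.
It has a \emph{polynomial budget} if $1/\tau$ and the dimensions of all its feature spaces are at most $N^{O(1)}$.
\end{definition}
A statistical query \citep{kearns} is a one-dimensional feature map.
Stacking $q$ queries into one feature map, or splitting a feature map into $q$ coordinates, changes the tolerance by a factor $\sqrt q$.
A polynomial budget therefore means polynomially many statistical queries of inverse polynomial tolerance, asked in $r$ batches.
We do not restrict computation.

\subsection{A kernelised Bregman divergence}
\paragraph{Polynomial embeddings.}
The embedding for the kernel $\langle x,x'\rangle^j$ is the moment tensor $\mu_j(\nu)=\int x^{\otimes j}d\nu(x)$.
The corresponding MMD is $\|\mu_j(\nu)-\mu_j(\nu')\|$.

\paragraph{Generator.}
Following \citet{tn}, we take a functional of the form $\Phi=F\circ\mu_2$, whose Bregman divergence is $d_\Phi(\nu,\nu')=d_F(\mu_2(\nu),\mu_2(\nu'))$.
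On symmetric matrices, we choose
\[
F(A)=\tfrac12\|(A-2I)_+\|^2,\qquad d_F(A,B)=F(A)-F(B)-\langle\nabla F(B),A-B\rangle,
\]
where $(\cdot)_+$ sets negative eigenvalues to zero.
This $F$ is half the squared distance to the closed convex set $\{A\preceq2I\}$.
Hence it is convex, its gradient $\nabla F(A)=(A-2I)_+$ is $1$-Lipschitz, and
\begin{equation}\label{eq:sandwich}
0\le d_F(A,B)\le\tfrac12\|A-B\|^2 .
\end{equation}
In other words, $d_\Phi$ is at most half the squared MMD.
We need neither strict convexity nor a reverse inequality.
Note that $A$ has at most $2F(A)$ eigenvalues larger than $3$.

\section{Round complexity of robust mean estimation}
Short proofs are given in place and the others are in Appendix~\ref{app:proofs}.
The standard facts that we use are listed in Appendix~\ref{app:facts}.

\subsection{Basic reductions}
We use the recursive scheme of \citet{lrv}.
Projecting \eqref{eq:model} onto a subspace, or translating it by a known vector, gives a model of the same form.
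We may therefore work in $\R^m$ for any $m\le d$, keeping $N$ and $\ell$ fixed.

\begin{definition}
A \emph{$(k,b)$-reduction} in $\R^m$ outputs a vector $\hat\theta$ and a subspace $V$ of dimension at most $k$ such that the projection of $\hat\theta-\theta$ onto $V^\perp$ has norm at most $b\eps$.
\end{definition}
After a reduction we keep the component of $\hat\theta$ in $V^\perp$, and continue with the projection of the original data onto $V$.
The errors of successive reductions lie in orthogonal subspaces, so their squares add.
Every procedure in \S\S3.1--3.3 has a polynomial budget.

\begin{lemma}\label{lem:median}
One round estimates $\langle u,\theta\rangle$ to within $8\eps$ for each of $N^{O(1)}$ given unit vectors $u$.
In particular, one round estimates $\theta\in\R^m$ to within $8\eps\sqrt m$, and to within $32\eps$ if $m\le\ell$.
\end{lemma}
\begin{proof}
Query $P(\langle u,x\rangle\le z)$ with tolerance $\eps$ for all $z\in\eps\mathbb Z\cap[-N-1,N+1]$.
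Each answer is within $2\eps$ of the corresponding probability under $\gamma_\theta$.
A standard normal variable lies in $[0,7\eps]$ with probability greater than $2\eps$.
Hence the first $z$ whose answer is at least $1/2$ is within $8\eps$ of $\langle u,\theta\rangle$.
Coordinate vectors give the second claim.
For the third, let $u$ range over a $1/2$-net of the sphere of size at most $5^m\le N^2$, and output any $\hat\theta$ that agrees with all the estimates to within $8\eps$.
\end{proof}

After translating by this estimate we have $\|\theta\|\le\sqrt m$.
Let $S_0$ be the centred ball of radius $\rho=2\sqrt m+\sqrt{40\ell}$, so that $\gamma_\theta(S_0^c)\le N^{-20}$ by \eqref{eq:lipschitz}.
We call a known set $S\subseteq S_0$ a \emph{filter} if $\gamma_\theta(S^c)\le4N^{-20}$.

\begin{restatable}{lemma}{lemmoments}\label{lem:moments}
Suppose $\|\theta\|\le\sqrt m$ and let $S$ be a filter.
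One round yields symmetric tensors $E_j$, for $j\in\{1,2,4\}$, such that
\begin{equation}\label{eq:excess}
\big\|E_j-\mu_j(Q_S)-\kappa\big(\mu_j(\gamma_\theta)-\mu_j(\gamma_0)\big)\big\|\le1 .
\end{equation}
Given $1\le k\le m$ with $\lambda_k(\mu_2(Q_S))\le\lambda$, the same round yields a $(k,2+2\sqrt{\lambda+2})$-reduction.
\end{restatable}

The simplest filter is $S_0$, and it gives the step used by \citet{lrv}.

\begin{lemma}\label{lem:ball}
For $1\le k\le m$, two rounds yield a $(k,C\sqrt{(m+\ell)/k})$-reduction.
If $m\ge\ell^{40}$, then $39$ rounds estimate $\theta$ to within $C_0\,\eps\,m^{1/40}$, for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Translate using Lemma~\ref{lem:median} and apply Lemma~\ref{lem:moments} to $S_0$.
Since $\tr\mu_2(Q_{S_0})\le\rho^2$, we may take $\lambda=\rho^2/k$.
For the second claim, reduce successively to the dimensions $\lceil m^{1-j/20}\rceil$ for $j=1,\dots,19$, all of which exceed $\ell$, and finish with Lemma~\ref{lem:median}.
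Each step has error at most $C\eps m^{1/40}$.
\end{proof}

\subsection{Filtering with a Bregman net}
At error $O(\eps)$, Lemma~\ref{lem:ball} only divides the dimension by a constant.
To do better we want a filter $S$ for which $\Phi(Q_S)$ is small.
The gradient of $\Phi$ at $Q_S$ is the function $x\mapsto x^\top\nabla F(\mu_2(Q_S))\,x$, and it is natural to discard the points at which this function is large.
But doing so changes the gradient, and finding the new gradient costs a round.
We instead impose the gradients at all points of a net simultaneously.
Whichever outliers survive, one of these gradients is nearly the right one for them, and the loss is exactly a Bregman divergence.

\begin{lemma}\label{lem:filter}
Let $\|\theta\|\le R$ and $S_1\subseteq S_0$.
Let $\mathcal C$ be a finite set of symmetric matrices such that
\[
\min_{B\in\mathcal C}d_F(\mu_2(Q_S),B)\le D\qquad\text{for every measurable }S\subseteq S_1 .
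\]
Put $T=8(\log|\mathcal C|+20\ell)+2R^2$ and
\[
S_2=\big\{x\in S_1:\ x^\top\nabla F(B)\,x\le2\tr\nabla F(B)+T\|\nabla F(B)\|\ \text{ for all }B\in\mathcal C\big\}.
\]
Then $\gamma_\theta(S_1\setminus S_2)\le N^{-20}$ and $\Phi(Q_{S_2})\le T^2/2+D$.
\end{lemma}
\begin{proof}
Let $L=\log|\mathcal C|+20\ell\ge1$, let $\Lambda=\nabla F(B)\succeq0$, and write $x=\theta+g$ with $g$ standard Gaussian.
By \eqref{eq:lm}, $g^\top\Lambda g\le\tr\Lambda+4L\|\Lambda\|$ except with probability $e^{-L}$.
Also $x^\top\Lambda x\le2g^\top\Lambda g+2R^2\|\Lambda\|$.
A union bound over $\mathcal C$ gives the first claim.

Now let $\Sigma=\mu_2(Q_{S_2})$, choose $B\in\mathcal C$ with $d_F(\Sigma,B)\le D$, and put $\Lambda=\nabla F(B)$.
Integrating the constraint for $B$ against $Q_{S_2}$, whose mass is at most one, gives $\langle\Lambda,\Sigma-2I\rangle\le T\|\Lambda\|$.
Since $F(B)=\frac12\|\Lambda\|^2$ and $\langle\Lambda,B-2I\rangle=\|\Lambda\|^2$,
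\[
F(\Sigma)=F(B)+\langle\Lambda,\Sigma-B\rangle+d_F(\Sigma,B)
\le T\|\Lambda\|-\tfrac12\|\Lambda\|^2+D\le\tfrac12T^2+D.\qedhere
\]
\end{proof}

For $S_1=S_0$ there need not be a useful net.
For example, if $Q$ is uniform on the points $\sqrt m\,e_i$, $i\le m/10$, then its restrictions have exponentially many embeddings at mutual divergence of order $m$.
We first apply the gradient filter of a second generator, the squared norm $\|\mu_4(\cdot)\|^2$.
This forces the embeddings of all subsets of the remaining outliers to lie near a subspace of low dimension.
By \eqref{eq:sandwich}, a net of that subspace in MMD is then a net in $d_F$.

\begin{restatable}{lemma}{lemnet}\label{lem:net}
Let $m\ge\ell^{40}$ and $a=m^{1/40}$, and suppose $\|\theta\|\le\min\{C_0\eps a,\sqrt m\}$.
Two rounds yield a set $S_1\subseteq S_0$ with $\gamma_\theta(S_1^c)\le3N^{-20}$ and a set $\mathcal C$ that satisfies the hypothesis of Lemma~\ref{lem:filter} with
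\[
\log|\mathcal C|\le Cm^{2/5}a,\qquad D\le Cm^{4/5}a^2 .
\]
\end{restatable}

\subsection{Upper bound}
Together, the last two lemmas shrink the dimension by a power at a constant cost in rounds and error.

\begin{proposition}\label{prop:stage}
There is an absolute constant $m_*$ such that for $m\ge\max\{m_*,\ell^{40}\}$, $42$ rounds yield an $(m^{9/10},7)$-reduction.
\end{proposition}
\begin{proof}
Translate by the estimate of Lemma~\ref{lem:ball}, so that $\|\theta\|\le R=C_0\eps a$, which is at most $\sqrt m$ for large $m_*$.
Apply Lemmas~\ref{lem:net} and~\ref{lem:filter}.
Then $S_2$ is a filter, and $T\le Cm^{2/5}a$ because $\ell\le a$.
The number of eigenvalues of $\mu_2(Q_{S_2})$ larger than $3$ is at most
\[
2\Phi(Q_{S_2})\le T^2+2D\le Cm^{4/5}a^2=Cm^{17/20}.
\]
For large $m_*$ this is less than $k=\lfloor m^{9/10}\rfloor$.
Apply Lemma~\ref{lem:moments} to $S_2$ with this $k$ and $\lambda=3$.
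\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic estimator with a polynomial budget that uses $O(\log\log N)$ rounds and satisfies
\[
\|\hat\theta-\theta\|\le C\eps\sqrt{\log\log N}
\]
for every $Q$ and every $\|\theta\|\le N$.
Moreover, for every $r\ge1$ there is an $r$-round estimator with a polynomial budget and error at most $C\eps\,(d^{\exp(-cr)}+\log^{20}N)$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:stage} until the dimension is below $\max\{m_*,\ell^{40}\}$.
Each application multiplies the logarithm of the dimension by at most $9/10$, so there are $O(\log\log N)$ of them.
Next, apply Lemma~\ref{lem:ball} with $k=\lceil m/2\rceil$ until $m\le\ell$, which takes $O(\log\ell)$ steps.
Finish with the last claim of Lemma~\ref{lem:median}.
There are $O(\log\log N)$ steps in all.
Each takes $O(1)$ rounds and has error $O(\eps)$, and the errors are orthogonal.

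For the second claim, stop the first phase after at most $j=\lfloor(r-1)/42\rfloor$ applications, and use the last round for coordinatewise medians.
The remaining dimension is at most $\max\{d^{0.9^j},m_*,\ell^{40}\}$, and $0.9^j/2\le e^{-cr}$ for $c=\log(10/9)/42$.
\end{proof}

\subsection{Lower bound}
The doubly exponential convergence in Theorem~\ref{thm:upper} is the fastest possible.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $r,t,b$ be positive integers with $d\ge(5trb)^{4\cdot5^r}$.
For every $r$-round estimator with tolerance $\tau\ge\sqrt{40r}\,2^{-t/2}$, there are a distribution \eqref{eq:model} with $\|\theta\|=\eps b$ and a valid rule for answering queries under which $\|\hat\theta-\theta\|\ge\eps b$ with probability at least $2/5$.
\end{restatable}

The hard distribution is built on a random chain of subspaces $\R^d\supset V_1\supset\dots\supset V_r$, with $\theta$ on the line $V_r$.
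One group of outliers is centred in each $V_i$.
It cancels everything that the low-degree moments would reveal about the smaller subspaces and the sign of $\theta$.
Until $V_i$ is known, an embedding is sensitive only to these moments.
Round $i$ therefore reveals at most $V_i$, and the sign of $\theta$ is still unknown after round $r$.

\begin{corollary}\label{cor:main}
Fix $p\ge1$ and let $d^{-p}\le\eps\le1/10$.
With a sufficiently large polynomial budget, the least number of rounds that achieves error at most $\eps\log^pd$ with probability $2/3$ is $\Theta(\log\log d)$ as $d\to\infty$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound.
In Theorem~\ref{thm:lower}, take $r=\lfloor\frac12\log_5\log d\rfloor$, $t=O(\log d)$ and $b=\lfloor\log^pd\rfloor+1$.
Then $4\cdot5^r\log(5trb)=O(\sqrt{\log d}\,\log\log d)$, which is less than $\log d$ for large $d$.
\end{proof}

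\subsection{A single embedding}
For one round, a different construction gives the exact power of $d$.

\begin{restatable}{theorem}{thmone}\label{thm:one}
Let $1\le t\le d$ be an integer and let $\delta=\min\{1,c\,\eps\sqrt d/t\}$.
For every feature map $\varphi$ there are a unit vector $v$ and distributions $P_\pm$ of the form \eqref{eq:model}, with $\theta=\pm\delta v$, such that
\[
\|\mu_\varphi(P_+)-\mu_\varphi(P_-)\|\le Ce^{-ct}.
\]
\end{restatable}

\section{Applications}

\subsection{Minimum-divergence estimation}
Take $t$ of order $\log(1/\tau)$ in Theorem~\ref{thm:one}, where $e^{-cd}\le\tau\le1/2$.
The same answer is then valid for $P_+$ and $P_-$.
Every one-round estimator with tolerance $\tau$ therefore has worst-case error
\[
\Omega\big(\min\{1,\ \eps\sqrt d/\log(1/\tau)\}\big).
\]
The robustness guarantees of \citet{cherief} and \citet{tn} use the sample only through the distance between the empirical and true embeddings, which is of order $n^{-1/2}$ for $n$ observations.
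For polynomial $n$ and $\eps\le d^{-1/2}$, no guarantee of this kind can improve on $\eps\sqrt d/\log n$, whatever the bounded kernel and the generator.

\subsection{Local privacy and limited communication}
In an \emph{$r$-round local protocol}, each of $n$ users holds an independent sample from $P$ and sends one message from a countable set.
The users speak in $r$ batches.
The channel $\mathsf K(\cdot\mid x)$ applied by a user may depend on public randomness and on the messages of earlier batches.
The protocol is \emph{$\alpha$-locally private} if $\mathsf K(z\mid x)\le e^\alpha\mathsf K(z\mid x')$ for all channels and all $z,x,x'$.

\begin{restatable}{proposition}{proplocal}\label{prop:local}
For $0<\alpha\le1$, both guarantees of Theorem~\ref{thm:upper} are achieved with probability $0.99$ by $\alpha$-locally private protocols in which $N^{O(1)}\alpha^{-2}$ users send one bit each.
Conversely, let $r,t,b,d$ be as in Theorem~\ref{thm:lower}.
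Suppose that an $r$-round protocol is $\alpha$-locally private with $n\le e^{-\alpha}2^{t/2}/10$, or uses $h$-bit messages with $n\le2^{(t-h)/2}/10$.
Then on some distribution \eqref{eq:model} its error is at least $\eps b$ with probability at least $2/5$.
\end{restatable}
Thus Corollary~\ref{cor:main} also holds for polynomially many private users.
With any fixed number $r$ of rounds and $\alpha\le1$, error $\eps\,\mathrm{polylog}(d)$ requires $\exp(d^{c_r})$ users for some $c_r>0$.

\section{Discussion and conclusion}

\subsection{Related works}
\paragraph{Kernel divergences.}
\citet{wu} and \citet{cherief} analyse minimum MMD estimation under contamination.
\citet{tn} introduce kernelised functional Bregman divergences and transfer robustness guarantees to them by comparison with the MMD.
We take from them the form $F\circ\mu$ in which we state our filters, and \eqref{eq:sandwich} is a one-sided analogue of that comparison.
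They do not study dependence on the dimension or adaptivity.

\paragraph{High-dimensional robust statistics.}
The recursion on subspaces and the ball filter of Lemma~\ref{lem:ball} are due to \citet{lrv}.
With a polylogarithmic ratio between successive dimensions, their scheme reaches error $\eps\,\mathrm{polylog}(d)$ in $O(\log d/\log\log d)$ rounds.
This is the smallest number we can extract from earlier work.
Spectral filtering, including filtering by fourth moments, originates with \citet{dkklms}.
\citet{dhl} score points by the gradient of a matrix potential, and \citet{zjs} interpret filtering as a gradient method.
\citet{dkpp} obtain the optimal error $O(\eps)$ in almost linear time.
These methods recompute the score after each removal, which is the step that Lemma~\ref{lem:filter} avoids.

\paragraph{Statistical query lower bounds.}
Matching moments in a hidden direction is the method of \citet{dks}, and bounding queries through pairwise correlations is that of \citet{fgrvx}.
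\citet{df} use moment matching against one-round algorithms for classification.
Revealing one secret per round is a familiar plan in parallel optimisation \citep{nemirovski}.
Our addition is a contamination that hides each subspace of a chain behind the previous one.
The use of spherical harmonics in Theorem~\ref{thm:one} is in the spirit of \citet{kr}.

\paragraph{Local protocols.}
The correspondence between local privacy and statistical queries is due to \citet{klnrs}.
Separations between levels of interaction are known for problems derived from communication complexity \citep{jmr} and for sparse estimation \citep{acst}.
\citet{lby} study local privacy under Huber contamination, including the estimation of a univariate mean.
If the adversary corrupts the messages rather than the data, the problem is different and dimension factors can be unavoidable \citep{csu}.

\subsection{Conclusion}
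With polynomially many statistical queries or private users, $\Theta(\log\log d)$ rounds are necessary and sufficient for nearly dimension-free robust estimation of a Gaussian mean.
The upper bound comes from covering the possible outcomes of filtering in a kernelised Bregman divergence.

Our estimator has two limitations.
Testing membership of $S_2$ by enumerating the net takes time $\exp(\tilde O(d^{2/5}))$, and we do not know whether a polynomial-time algorithm can use as few rounds.
Its error also exceeds the optimum by a factor $\sqrt{\log\log N}$.
For error exactly $O(\eps)$ our lower bound applies, but we have no matching upper bound.

\clearpage
\appendix

\section{Standard facts}\label{app:facts}

\paragraph{Gaussian concentration.}
Let $g$ be a standard Gaussian vector and $L>0$.
If $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:lipschitz}
\Pr\big(f(g)>\E f(g)+\sqrt{2L}\big)\le e^{-L}.
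\end{equation}
If $\Lambda\succeq0$, then by \citet[Lemma 1]{lm},\begin{equation}\label{eq:lm}
\Pr\big(g^\top\Lambda g>\tr\Lambda+2\sqrt L\,\|\Lambda\|+2L\,\lambda_1(\Lambda)\big)\le e^{-L}.
\end{equation}

\paragraph{The sphere.}
A coordinate $Z$ of a uniform unit vector in $\R^M$ satisfies $\E Z^{2k}\le(2k-1)!!\,M^{-k}$ and $\Pr(|Z|>1/2)\le2e^{-M/8}$.
For $d\ge3$, consider the operator that sends a function $f$ on $S^{d-1}$ to the function whose value at $v$ is the average of $f$ over $\{x:\langle v,x\rangle=u\}$.
By the Funk--Hecke formula and Laplace's integral \citep[Chapter 2]{ah}, it multiplies spherical harmonics of degree $k$ by
\begin{equation}\label{eq:laplace}
G_k(u)=\E\big(u+\mathrm i\sqrt{1-u^2}\,Z\big)^k,\qquad\text{where }M=d-1 .
\end{equation}

\paragraph{Bernstein's inequality.}
A polynomial $p$ of degree at most $t$ satisfies $|p'(u)|\le t\,(1/4-u^2)^{-1/2}\max_{[-1/2,1/2]}|p|$ for $|u|<1/2$.

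\section{Proofs}\label{app:proofs}

\subsection{Upper bound}

\lemmoments*
\begin{proof}
Let $p$ be a monomial of degree at most $4$.
Each coordinate satisfies $\E_{\gamma_\theta}x_i^8\le2^7(m^4+105)\le144N^4$, so $\E_{\gamma_\theta}p^2\le144N^4$ by H\"older's inequality.
By the Cauchy--Schwarz inequality, $|\E_{\gamma_\theta}[p\mathbf 1_{S^c}]|\le24N^{-8}$.
The query $p\mathbf 1_S/\rho^4$ is bounded by one, so we can learn $\E_P[p\mathbf 1_S]$ to within $N^{-2}/2$.
We thus know each entry of $(1-\eps)\mu_j(\gamma_\theta)+\eps\mu_j(Q_S)$ to within $N^{-2}$.
Subtract $(1-\eps)\mu_j(\gamma_0)$ and divide by $\eps$ to obtain $E_j$.
There are at most $m^4$ entries, so the error has norm at most $m^2/(\eps N^2)\le1$.

Since $\mu_2(\gamma_\theta)-\mu_2(\gamma_0)=\theta\theta^\top$ has rank one, Weyl's inequality gives $\lambda_{k+1}(E_2)\le\lambda+1$ when $k<m$; the case $k=m$ is trivial.
Let $V$ be spanned by the top $k$ eigenvectors of $E_2$, and let $\hat\theta=E_1/\kappa$.
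For a unit vector $u\perp V$,
\[
\langle u,\mu_1(Q_S)\rangle^2\le u^\top\mu_2(Q_S)u\le u^\top E_2u+1\le\lambda+2 .
\]
By \eqref{eq:excess} with $j=1$, we get $|\langle u,\hat\theta-\theta\rangle|\le(1+\sqrt{\lambda+2})/\kappa$, and $1/\kappa\le2\eps$.
\end{proof}

\lemnet*
\begin{proof}
Throughout, $\ell\le a$ and $\rho^2\le Cm$.

\paragraph{First round: the set $S_1$.}
Apply Lemma~\ref{lem:moments} to $S_0$ and put
\[
s(x)=\langle E_4,x^{\otimes4}\rangle,\qquad q(x)=\int\langle x,x'\rangle^4\,dQ_{S_0}(x').
\]
By \eqref{eq:excess} and the formula for the fourth moment of a normal variable, every $x\in S_0$ satisfies
\begin{equation}\label{eq:score}
\Big|s(x)-q(x)-\kappa\big(6\langle\theta,x\rangle^2\|x\|^2+\langle\theta,x\rangle^4\big)\Big|\le\rho^4 .
\end{equation}
The function $q^{1/4}$ is a seminorm with $q(x)^{1/4}\le\rho\|x\|$, and $\E q(g)\le3\rho^4$ for standard Gaussian $g$.
By \eqref{eq:lipschitz}, except with probability $2N^{-20}$, the point $x=\theta+g$ satisfies both
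\[
q(x)^{1/4}\le\rho\big(\|\theta\|+2+\sqrt{40\ell}\big)\le C\sqrt m\,a
\quad\text{and}\quad
|\langle\theta,x\rangle|\le\|\theta\|\big(\|\theta\|+1+\sqrt{40\ell}\big)\le C\eps a^2 .
\]
If also $x\in S_0$, then \eqref{eq:score} and $\kappa\le1/\eps$ give $s(x)\le C_1m^2a^4$ for an absolute constant $C_1$.
Hence
\[
S_1=\{x\in S_0:s(x)\le C_1m^2a^4\}
\]
has $\gamma_\theta(S_1^c)\le3N^{-20}$.
The term multiplied by $\kappa$ in \eqref{eq:score} is nonnegative, so $q\le s+\rho^4\le Cm^2a^4$ everywhere on $S_1$.
Writing $H=\mu_4(Q_{S_1})$, we conclude that
\begin{equation}\label{eq:hs}
\|H\|^2=\iint\langle x,x'\rangle^4\,dQ_{S_1}(x)\,dQ_{S_1}(x')\le\int q\,dQ_{S_1}\le Cm^2a^4 .
\end{equation}

\paragraph{Second round: the net.}
Apply Lemma~\ref{lem:moments} to $S_1$, and call the fourth-order tensor $\hat H$.
The tensor $\mu_4(\gamma_\theta)-\mu_4(\gamma_0)$ is the sum of $\theta^{\otimes4}$ and six rearrangements of $\theta\otimes\theta\otimes I$.
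Therefore
\[
\|\hat H-H\|\le1+\kappa\big(\|\theta\|^4+6\|\theta\|^2\sqrt m\big)\le Ca^2\sqrt m .
\]
View $H$ and $\hat H$ as self-adjoint operators on the space of symmetric matrices, so that $\langle A,HA\rangle=\int(x^\top Ax)^2dQ_{S_1}$.
Let $K=\lceil m^{2/5}\rceil$, and let $W$ be the span of the top $K$ eigenvectors of $\hat H$.
For every $A\perp W$ with $\|A\|=1$, Weyl's inequality and \eqref{eq:hs} give
\[
\langle A,HA\rangle\le\lambda_{K+1}(H)+2\|\hat H-H\|\le\frac{\|H\|}{\sqrt K}+Ca^2\sqrt m\le Cm^{4/5}a^2 .
\]
For every $S\subseteq S_1$, the Cauchy--Schwarz inequality gives $\langle A,\mu_2(Q_S)\rangle^2\le\langle A,HA\rangle$.
Thus $\mu_2(Q_S)$ has squared distance at most $Cm^{4/5}a^2$ from $W$.
It also has norm at most $\rho^2$.

Let $\mathcal C$ be a $1$-net of the ball of radius $\rho^2$ in $W$, with $|\mathcal C|\le(3\rho^2)^K$.
Then $\log|\mathcal C|\le CK\ell\le Cm^{2/5}a$.
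Every $\mu_2(Q_S)$ has squared distance at most $Cm^{4/5}a^2+1$ from $\mathcal C$, and \eqref{eq:sandwich} gives the bound on $D$.
\end{proof}

\subsection{Lower bound for several rounds}
Fix $t\ge1$.
For compactly supported signed measures, write $\nu\equiv\nu'$ if they give the same integral to every polynomial of degree at most $t$.
We write $U\nu$ for the image of $\nu$ under a linear map $U$, and $\delta_z$ for a point mass.
We need two lemmas.
The first says that a widely spread measure can absorb the moments of a small displacement.

\begin{lemma}\label{lem:absorb}
For $m\ge1$ and $R>0$, there is a probability measure $\beta$ on the ball of radius $36(t+1)^2mR$ in $\R^m$ with the following property.
For each $\|z\|\le R$ there is a signed measure $D_z$, depending measurably on $z$, such that
\[
D_z\equiv\delta_z-\delta_0\qquad\text{and}\qquad|D_z|\le(\|z\|/R)\,\beta .
\]
\end{lemma}
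\begin{proof}
Put $n=t+1$ and $s_j=18mRj^2$.
If $u$ is a univariate polynomial of degree at most $t$, then $j\mapsto u(s_j)$ is an even polynomial of degree less than $2n$.
Its finite difference of order $2n$ vanishes, which means that
\begin{equation}\label{eq:extrapolate}
u(0)=\sum_{j=1}^nc_j\,u(s_j),\qquad c_j=2(-1)^{j+1}\binom{2n}{n+j}\Big/\binom{2n}{n},\qquad|c_j|\le2 .
\end{equation}
Let $\xi$ have density $(m+1)(1-\|x\|)_+/v_m$, where $v_m$ is the volume of the unit ball, and let $f_j$ be the density of $s_j\xi$.
Let $D_z$ have density $\sum_jc_j\big(f_j(x-z)-f_j(x)\big)$.
Applying \eqref{eq:extrapolate} to $u(s)=\E p(z+s\xi)-\E p(s\xi)$, for $p$ of degree at most $t$, shows that $D_z\equiv\delta_z-\delta_0$.

Let $w_j$ be the uniform density on the ball of radius $s_j(1+1/m)$, where its value is at least $1/(ev_ms_j^m)$.
Since $\|z\|\le s_j/m$, this ball contains the supports of $f_j$ and $f_j(\cdot-z)$.
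The Lipschitz constant of $f_j$ is $(m+1)/(v_ms_j^{m+1})$, so
\[
|f_j(x-z)-f_j(x)|\le e(m+1)\,\frac{\|z\|}{s_j}\,w_j(x).
\]
Take $\beta$ to have density proportional to $\sum_{j\le n}j^{-2}w_j$.
The bound on $|D_z|$ follows from $m+1\le2m$ and $4e\sum_jj^{-2}<18$.
\end{proof}

The second says that an embedding cannot detect the high-degree moments of a measure placed in a random subspace.

\begin{lemma}\label{lem:hide}
Let $\Delta\equiv0$ be a signed measure on the ball of radius $R$ in $\R^m$, with $|\Delta|(\R^m)\le2$.
Let $\max\{m,4R^4\}\le M\le d$.
Let $W:\R^M\to\R^d$ be a fixed linear isometry, and let $U:\R^m\to\R^M$ be a uniformly random one.
For every feature map $\varphi$,
\[
\E_U\big\|\mu_\varphi\big((WU\Delta)*\gamma_0\big)\big\|^2\le4\cdot2^{-t}.
\]
\end{lemma}
\begin{proof}
The density of $(WU\Delta)*\gamma_0$ with respect to $\gamma_0$ is $h_U(x)=\int e^{\langle WUz,x\rangle-\|z\|^2/2}d\Delta(z)$.
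In $L^2(\gamma_0)$,
\[
\langle h_U,h_{U'}\rangle=\iint e^{\langle Uz,U'z'\rangle}d\Delta(z)\,d\Delta(z')
=\sum_{k>t}\frac1{k!}\iint\langle Uz,U'z'\rangle^k\,d\Delta(z)\,d\Delta(z'),
\]
because $\Delta\equiv0$.
For fixed $U$ and uniform $U'$, the variable $\langle Uz,U'z'\rangle$ is distributed as $\|z\|\|z'\|Z$, where $Z$ is a coordinate of a uniform unit vector in $\R^M$.
Since $\E|Z|^k\le\sqrt{(2k-1)!!}\,M^{-k/2}\le k!\,M^{-k/2}$,
\[
\E_{U'}|\langle h_U,h_{U'}\rangle|\le4\sum_{k>t}\big(R^2/\sqrt M\big)^k\le4\cdot2^{-t}.
\]
By the Schur test, the integral operator with kernel $\langle h_U,h_{U'}\rangle$ has norm at most $4\cdot2^{-t}$.
Equivalently, $\E_U\langle f,h_U\rangle^2\le4\cdot2^{-t}\,\E_{\gamma_0}f^2$ for all $f\in L^2(\gamma_0)$.
Sum this over the coordinates $f$ of $\varphi$ in an orthonormal basis.
\end{proof}

\thmlower*
\begin{proof}
Set $R_{r+1}=rb$ and $m_r=1$, and define downwards
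\[
R_i=36(t+1)^2m_iR_{i+1}\quad(1\le i\le r),\qquad m_{i-1}=4R_i^4\quad(2\le i\le r).
\]
Then $R_i\le144(t+1)^2R_{i+1}^5$, so $y_i=144(t+1)^2R_i^4$ satisfies $y_i\le y_{i+1}^5$.
Since $y_{r+1}\le(5trb)^4$, we have $4R_1^4\le y_1\le d$.
With $m_0=d$, it follows that $m_{i-1}\ge\max\{m_i,4R_i^4\}$ for all $1\le i\le r$.
Let $\beta_i$ and $D^i_z$ be given by Lemma~\ref{lem:absorb} with $(m,R)=(m_i,R_{i+1})$.
The measure $\beta_i$ is supported in the ball of radius $R_i$.

\paragraph{The distribution.}
Draw independently a uniform sign $\sigma$ and uniform linear isometries $U_i:\R^{m_i}\to\R^{m_{i-1}}$ for $1\le i\le r$.
Put $W_i=U_1\cdots U_i$, $W_0=I$ and $\eta=\eps/r$.
Define measures on $\R^{m_i}$ by
\[
\chi_r=\beta_r-\frac{1-\eps}{\eta}\,D^r_{\sigma\eps b},\qquad
\chi_i=\beta_i-\int D^i_{U_{i+1}z}\,d\beta_{i+1}(z)\quad(i<r).
\]
These are probability measures.
Indeed, each $D^i_z$ has total mass zero, $|D^r_{\sigma\eps b}|\le\eta\beta_r$, and $|D^i_z|\le\beta_i$.
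For $i<r$, the only random quantity on which $\chi_i$ depends is $U_{i+1}$.
Let $\theta=W_r(\sigma\eps b)$ and
\[
P=\Big((1-\eps)\delta_\theta+\eta\sum_{i=1}^rW_i\chi_i\Big)*\gamma_0 .
\]
This has the form \eqref{eq:model}.

\paragraph{Reference distributions.}
Define measures on $\R^{m_i}$ by
\[
\nu_r=(1-\eps)\delta_{\sigma\eps b}+\eta\chi_r,\qquad
\nu_i=U_{i+1}\nu_{i+1}+\eta\chi_i\quad(i<r),\qquad
\bar\nu_i=(1-i\eta)\delta_0+\eta\beta_i .
\]
By construction $\nu_r\equiv\bar\nu_r$, and $U_{i+1}\beta_{i+1}+\chi_i\equiv\delta_0+\beta_i$ for $i<r$.
Downward induction gives $\nu_i\equiv\bar\nu_i$ for every $i$.
Now let
\[
P_i=\Big(W_i\bar\nu_i+\eta\sum_{j<i}W_j\chi_j\Big)*\gamma_0 .
\]
This probability measure depends only on $U_1,\dots,U_i$, and
\[
P-P_i=\big(W_{i-1}U_i(\nu_i-\bar\nu_i)\big)*\gamma_0 .
\]
The measure $\nu_i-\bar\nu_i$ is supported in the ball of radius $R_i$ and does not depend on $U_i$.
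Condition on all random quantities other than $U_i$ and apply Lemma~\ref{lem:hide}.
For every feature map $\varphi$ determined by $U_1,\dots,U_{i-1}$ and independent randomness, we obtain
\begin{equation}\label{eq:close}
\E\|\mu_\varphi(P)-\mu_\varphi(P_i)\|^2\le4\cdot2^{-t}.
\end{equation}

\paragraph{Answering the queries.}
In round $i$, answer $\mu_{\varphi_i}(P_i)$ if this is within $\tau$ of $\mu_{\varphi_i}(P)$, and answer exactly otherwise.
Compare this with a reference run in which round $i$ is always answered by $\mu_{\varphi_i}(P_i)$.
In the reference run, $\varphi_i$ depends only on $U_1,\dots,U_{i-1}$ and the estimator's coins.
By \eqref{eq:close} and Markov's inequality, the two runs differ with probability at most $4r2^{-t}/\tau^2\le1/10$.

Given $U_1,\dots,U_r$, the output of the reference run is independent of $\sigma$.
The two possible means are $2\eps b$ apart, so this output has error at least $\eps b$ with probability at least $1/2$.
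The actual run therefore does so with probability at least $2/5$ on average over $(\sigma,U_1,\dots,U_r)$, and hence for some fixed choice of them.
\end{proof}

\proplocal*
\begin{proof}
For the upper bound we use the simulation of \citet{klnrs}.
Assign each scalar query $f$ to its own group of users.
Each of them sends a sign with mean $\tanh(\alpha/2)f(x)$, which is $\alpha$-locally private.
By Hoeffding's inequality and a union bound, $N^{O(1)}\alpha^{-2}$ users answer all queries within tolerance with probability $0.99$.

For the lower bound, use $P$ and $P_i$ from the preceding proof.
Consider a reference run in which the users of batch $i$ sample from $P_i$.
The size and the channels of batch $i$ are then determined by $U_1,\dots,U_{i-1}$ and independent randomness.
For a private channel,
\[
\varphi(x)=\Big(e^{-\alpha}\,\mathsf K(z\mid x)\big/\sqrt{\mathsf K(z\mid0)}\Big)_z
\]
is a feature map, where messages of probability zero are omitted.
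By the Cauchy--Schwarz inequality, the laws of the message under $P$ and $P_i$ are at total variation distance at most $\frac12e^\alpha\|\mu_\varphi(P)-\mu_\varphi(P_i)\|$.
By Lemma~\ref{lem:hide}, applied conditionally on the past as in \eqref{eq:close}, this has expectation at most $e^\alpha2^{-t/2}$.
For $h$-bit messages, $\varphi(x)=(\mathsf K(z\mid x))_z$ gives the same bound with $2^{h/2}$ in place of $e^\alpha$.

Couple the actual and reference runs one message at a time.
Summing over at most $n$ users, they differ with probability at most $1/10$.
The reference output is independent of $\sigma$ given $U_1,\dots,U_r$, and we conclude as before.
\end{proof}

\subsection{Lower bound for one round}

\thmone*
\begin{proof}
We may assume $d\ge4$, by enlarging $C$.
For a unit vector $v$, let $\omega^v_{s,u}$ be the uniform distribution on $\{x:\|x\|=s,\ \langle v,x\rangle=su\}$.
Let $(s,u)$ be distributed as $(\|x\|,\langle v,x\rangle/\|x\|)$ under $\frac12(\gamma_{\delta v}+\gamma_{-\delta v})$.
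This law does not depend on $v$, and it is invariant under $u\mapsto-u$.
Comparing densities gives
\[
\gamma_{\delta v}-\gamma_{-\delta v}=\E_{s,u}\big[\tanh(\delta su)\,(\omega^v_{s,u}-\omega^v_{s,-u})\big].
\]
Since $\delta\le1$, we have $\E[su^2]\le C/\sqrt d$ and $\Pr(|u|>1/4)\le Ce^{-cd}$.

Choose a finite set $J\subset[-1/2,1/2]$ such that $\max_{[-1/2,1/2]}|p|\le2\max_J|p|$ for all polynomials $p$ of degree at most $t$.
For such $p$ and $|u|\le1/4$, Bernstein's inequality gives $|p(u)-p(-u)|\le10t|u|\max_J|p|$.
By the Hahn--Banach theorem there are weights, not depending on $p$, with
\[
p(u)-p(-u)=\sum_{z\in J}w_z(u)\,p(z),\qquad\sum_{z\in J}|w_z(u)|\le10t|u| .
\]
Take the solution of least Euclidean norm, which is measurable in $u$, and put $w_z(u)=0$ for $|u|>1/4$.
The signed measure
\[
\Gamma_v=\E_{s,u}\Big[\tanh(\delta su)\sum_{z\in J}w_z(u)\,\omega^v_{s,z}\Big]
\]
has total mass zero, and $|\Gamma_v|(\R^d)\le10t\delta\,\E[su^2]\le\eps$ if the constant in $\delta$ is small enough.
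Hence there are probability measures $Q_\pm$ with $\eps(Q_+-Q_-)=-(1-\eps)\Gamma_v$.
The distributions $P_\pm=(1-\eps)\gamma_{\pm\delta v}+\eps Q_\pm$ satisfy
\[
P_+-P_-=(1-\eps)\,\E_{s,u}\big[\tanh(\delta su)\,\Xi^v_{s,u}\big],\qquad
\Xi^v_{s,u}=\omega^v_{s,u}-\omega^v_{s,-u}-\sum_{z\in J}w_z(u)\,\omega^v_{s,z}.
\]

Now let $v$ be uniform.
Expanding each coordinate of $\varphi$ in spherical harmonics on the sphere of radius $s$ gives
\[
\big(\E_v\|\mu_\varphi(\Xi^v_{s,u})\|^2\big)^{1/2}\le\sup_{k\ge0}\Big|G_k(u)-G_k(-u)-\sum_{z\in J}w_z(u)\,G_k(z)\Big| .
\]
If $|u|>1/4$, the right side is at most $2$.
If $|u|\le1/4$, the terms with $k\le t$ vanish because $G_k$ is a polynomial of degree $k$.
For $k>t$ and $|z|\le1/2$, splitting \eqref{eq:laplace} according to whether $|Z|\le1/2$ gives
\[
|G_k(z)|\le2^{-t/2}+2e^{-(d-1)/8}.
\]
Since $t\le d$, the right side is then at most $(2+3t)\,Ce^{-ct}$, and the factor $2+3t$ can be absorbed into the constants.
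Minkowski's inequality over $(s,u)$ now shows that $(\E_v\|\mu_\varphi(P_+-P_-)\|^2)^{1/2}\le Ce^{-ct}$, so some $v$ satisfies the claim.
\end{proof}

\end{document}
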